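# Scheduling Fields and Throughput Optimality: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Wunder, Zhou and Kasparick (arXiv:1301.1917) asserts that a MaxWeight-type policy is throughput optimal whenever its normalized weights vary slowly and become negligible on bounded queues. We show that this is false, by an explicit network of three queues that is stabilizable but transient under such a policy. We then add one hypothesis: a suitably rescaled weight field has asymptotically negligible circulation around closed paths. For bounded i.i.d. arrivals and services, the corrected theorem has a one-page proof, in which a shortest-path potential replaces the original grid construction. Finally, for single-hop networks of the same kind with $m\ge2$ queues, the two original conditions guarantee the fraction $1/m$ of the stability region, and in the worst case no larger fraction.

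## 1. Introduction

A scheduling policy for a queueing network is throughput optimal if it stabilizes every arrival rate that can be stabilized at all. The standard example is the MaxWeight policy of Tassiulas and Ephremides [2], which weights each queue by its length. Other weights are attractive because they can reflect holding costs. Meyn [3] and Leonardi [4] give stability conditions for weights that form the gradient of a function.

Wunder, Zhou and Kasparick [1] proposed to drop the gradient structure. Their Theorem 4.1 asserts throughput optimality for every weight field, or *scheduling field*, that satisfies two asymptotic conditions. The proof approximates the field by a rescaled gradient, using an irregular grid and interpolation. The theorem is restated in [5, Theorem 1].

Our aim was a simpler proof of that theorem. **It cannot be proved at full strength, because it is false.** We prove the following instead.

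- Theorem 4.1 is an explicit counterexample with three queues.
- Theorem 4.2 recovers the conclusions of [1], with strong stability, under one additional condition on the field. As in the proof in [1], arrivals and services are bounded.
- Theorem 4.3 shows that the original statement fails for every $m\ge2$. It identifies $1/m$ as the exact worst-case fraction of the stability region that the original conditions secure in single-hop networks with bounded i.i.d. arrivals and services.

We know of no earlier counterexample or correction. The instability of MaxWeight found by Bramson, D'Auria and Walton [6] concerns multihop networks in which the policy ignores downstream queues, whereas our examples have no routing.

Several ingredients are borrowed. The drift argument for Theorem 4.2 is of the kind used in [3, 4], and squaring a potential is already done in [1]. Obtaining a potential as an infimum over paths is the classical device of shortest-path theory and of Rockafellar's work on cyclic monotonicity [7]. The obstruction resembles the integrability problem of demand theory [8]. The positive half of Theorem 4.3 is in the spirit of local pooling arguments [9]. The negative half uses the familiar flux computation for periodic birth–death chains [10].

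*Notation.* We write $|x|$ for the $l_1$ norm, $e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector and $[x]^+$ for the componentwise positive part. A *path* is a finite sequence in $\mathbb N_0^m$, with repetitions allowed, whose consecutive points are *neighbors*, that is, differ by some $\pm e_i$. The symbol $o(1)$ refers to $|x|\to\infty$, uniformly in the direction of $x$.

## 2. System Model

We use the controlled random walk of [1]. The backlog $Q(t)\in\mathbb N_0^m$ obeys

$$Q(t+1)=[Q(t)+B(t+1)U(t)]^+ +A(t+1). \tag{2.1}$$

The pairs $(A(t),B(t))$ are i.i.d. and bounded, with $A(t)\in\mathbb N_0^m$ and $B(t)\in\mathbb Z^{m\times l}$. Their means are $\alpha$ and $B$. The control $U(t)$ lies in

$$\mathcal U=\{u\in\{0,1\}^l: Cu\le\mathbf 1\},$$

where $C$ is a binary matrix. Fix $L\ge m$ such that $|A(t)|+|B(t)u|\le L$ for all $u\in\mathcal U$. Then $|Q(t+1)-Q(t)|\le L$. The network is *single-hop* if no entry of $B(t)$ is ever positive.

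As in [1], the controlled chain is assumed to be $\delta_0$-irreducible: the state $0$ is accessible from every state. We verify this in our counterexamples.

### 2.1. Example

Let $m=3$, $l=4$, $C=(1,1,1,1)$ and

$$B(t)=B=-\begin{pmatrix}0&4&4&3\\4&0&4&3\\4&4&0&3\end{pmatrix}.$$

For $i\le3$, control $e_i$ skips queue $i$ and serves four packets from each of the other two. Control $e_4$ serves three packets from every queue.

With probability $0.999$ the arrival vector is $(3,3,3)$. Otherwise it is drawn uniformly from $\{0,\dots,5\}^3$. Thus $\alpha=2.9995\cdot\mathbf 1$. Control $e_4$ keeps up with the arrivals, but the other controls, which serve at most eight packets per slot, do not.

## 3. Preliminaries

### 3.1. Stability

The chain is *$f$-stable* if $\limsup_t\mathbb E f(Q(t))<\infty$, where $f\ge0$ has compact sublevel sets. It is *strongly stable* if this holds with $f(x)=|x|$. An irreducible chain that is not positive recurrent is not $f$-stable for any $f$, because the probability of each finite set tends to zero.

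Following the criterion in [1, Section 3.1], we call $\alpha$ *stabilizable* if $0$ is an interior point of $\operatorname{conv}\{Bu+\alpha:u\in\mathcal U\}$. This set then contains $-\Gamma\mathbf 1$ for some $\Gamma\in(0,1]$. Hence

$$\min_{u\in\mathcal U}\langle q,Bu+\alpha\rangle\le-\Gamma\qquad\text{for every probability vector } q. \tag{3.1}$$

In our counterexamples we also exhibit a stabilizing policy directly.

Write $\Delta V(x)=\mathbb E\{V(Q(t+1))-V(x)\mid Q(t)=x\}$. We use the following standard form of Foster's criterion (see [11]).

**Lemma 3.1.** *Suppose $V\ge0$ and $\Delta V(x)\le-c(1+|x|)$ outside a finite set $F$, where $c>0$. Then the chain is positive recurrent and, from every initial state, strongly stable.*

*Proof.* Let $\tau$ be the first time $t\ge1$ with $Q(t)=0$, and put $W(x)=\mathbb E_x\sum_{t<\tau}(1+|Q(t)|)$. Summing the drift up to $\tau$ gives, for some constant $c'$,

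$$cW(x)\le V(x)+c'\,\mathbb E_x\#\{t<\tau:Q(t)\in F\}.$$

The right side is finite, since $0$ is accessible from each state of $F$. So $\mathbb E_x\tau\le W(x)<\infty$. Decomposing at the last visit to $0$ gives $\mathbb E_x|Q(t)|\le W(x)+W(0)$ for all $t$. □

In particular, if a control $u$ makes every component of $Bu+\alpha$ negative, the lemma applies to the constant policy $u$ with $V(x)=\sum_i x_i^2$.

### 3.2. Myopic Policies and Scheduling Fields

A *scheduling field* is a map $\mu:\mathbb R_+^m\to\mathbb R_+^m$ that vanishes only at $0$. Put $\bar\mu=\mu/|\mu|$. In state $x$, the $\mu$-MaxWeight policy selects

$$u^*(x)\in\operatorname*{arg\,min}_{u\in\mathcal U}\langle\mu(x),Bu+\alpha\rangle, \tag{3.2}$$

with a fixed rule for ties. In [1] the minimum is written over $\{u\ge0:Cu\le\mathbf 1\}$. In our counterexamples that set equals $\operatorname{conv}\mathcal U$, so the distinction is immaterial.

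Theorem 4.1 of [1] asserts that this policy is positive recurrent and $f$-stable, for some $f$, at every stabilizable $\alpha$, provided that for every $K>0$:

**Condition 1.** $|\bar\mu(y)-\bar\mu(x)|=o(1)$, uniformly over $y\in\mathbb R_+^m$ with $|y-x|\le K$.

**Condition 2.** $\bar\mu_i(x)=o(1)$, uniformly over $i$ and $x$ with $x_i\le K$.

These conditions leave the weights free to depend on the total backlog in almost any slow manner.

**Lemma 3.2.** *Let $p:[0,\infty)\to[c,c']^m$, where $c>0$. Suppose that the Lipschitz constant of $p$ on $[s,\infty)$ tends to zero as $s\to\infty$. Define $\mu(0)=0$ and*

$$\mu_i(x)=p_i(|x|)\,\min\Big\{1,\frac{x_i}{\sqrt{|x|}}\Big\}. \tag{3.3}$$

*Then $\mu$ is a scheduling field satisfying Conditions 1 and 2. Moreover, $\mu_i(x)>0$ exactly when $x_i>0$, and $\mu(x)=p(|x|)$ on*

$$G=\{x\ne0:\ x_i\ge\sqrt{|x|}\text{ for all }i\}.$$

*Proof.* The last sentence is immediate. If $|x|\ge m^2$, the largest coordinate of $x$ is at least $\sqrt{|x|}$, so $|\mu(x)|\ge c$. The partial derivatives of $x_i/\sqrt{|x|}$ have modulus at most $|x|^{-1/2}$. Thus $\mu$ changes by $o(1)$ over bounded distances, and so does $\bar\mu$. If $x_i\le K$ and $|x|\ge m^2$, then $\bar\mu_i(x)\le c'K/(c\sqrt{|x|})$. □

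## 4. μ-MaxWeight Network Control

### 4.1. The Original Conditions Are Not Sufficient

**Theorem 4.1.** *In the network of Section 2.1, let $\mu$ be given by (3.3) with*

$$p_i(s)=3-2\cos\Big(\frac{2\pi}{3}\big(\sqrt s-i\big)\Big),\qquad i=1,2,3.$$

*Then $\alpha$ is stabilizable and $\mu$ satisfies Conditions 1 and 2. Nevertheless, for every tie-breaking rule, the chain under (3.2) is irreducible on $\mathbb N_0^3$ and transient. In particular, it is not $f$-stable for any $f$.*

*Proof.* See Appendix A. □

On $G$, one weight is always so small that skipping its queue beats control $e_4$. The total backlog therefore grows. This growth rotates the weights, so the three queues are skipped in turn, and the state climbs along a helix inside $G$.

**Remark 1.** The example can be realized with unit service rates. Replace each column of $B$ by a group of activities, one for each packet served. Give $C$ one row for each way of choosing one activity from every group. The constraint then says that the four groupwise maxima of $u$ sum to at most one. On $G$ the optimal control activates one full group, and Appendix A applies unchanged.

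### 4.2. Sufficient Stability Conditions

Condition 1 makes the circulation of $\bar\mu$ small around distant closed paths of bounded length. The hypothesis we add controls closed paths of every length, and it allows the field to be rescaled first.

**Condition 3.** There is a function $g:\mathbb N_0^m\to[1,\infty)$, with $g(y)/g(x)=1+o(1)$ for neighbors $x,y$, that has the following property. For each $\epsilon>0$ there is an $R$ such that every closed path $x^0,\dots,x^n=x^0$ in $\{|x|\ge R\}$ satisfies

$$\Big|\sum_{k<n}g(x^k)\,\langle\bar\mu(x^k),x^{k+1}-x^k\rangle\Big|\le\epsilon\sum_{k<n}g(x^k). \tag{4.1}$$

**Theorem 4.2.** *Consider the model of Section 2 with a stabilizable $\alpha$. If $\mu$ satisfies Conditions 1, 2 and 3, then the chain under (3.2) is positive recurrent and strongly stable. Thus the policy is throughput optimal, and it is $f$-stable with $f(x)=|x|$.*

*Proof.* See Appendix B. □

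For $m=1$, Condition 3 holds with $g=1$. In general it cannot be omitted, by Theorem 4.1. We do not claim that it is necessary for an individual field.

**Remark 2.** The gap in [1] lies in its Lemma A.2. That lemma and its proof claim a function $V$ with $\nabla V=f\cdot(\bar\mu+o(1))$, where $f\to\infty$ varies slowly. Summing around closed paths would give Condition 3, so no such pair exists for the field of Theorem 4.1. The construction deduces from Condition 2 that $\bar\mu_i$ decreases in $x_j$ for $j\ne i$, which does not follow. It also applies Condition 1 across grid cells whose diameters have not been bounded.

### 4.3. What the Original Conditions Guarantee

**Theorem 4.3.** *Consider single-hop networks in the model of Section 2.*

*(a) If $m\alpha$ is stabilizable and $\mu$ satisfies Condition 2, then the chain under (3.2) is positive recurrent and strongly stable.*

*(b) For every $m\ge2$ and $\rho\in(1/m,1]$, there are such a network and a field satisfying Conditions 1 and 2 for which both $\alpha$ and $\alpha/\rho$ are stabilizable, while the chain under (3.2) is irreducible and not positive recurrent.*

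*Proof.* See Appendix C. □

## 5. Policy Design

Condition 3 can often be checked by telescoping. It holds if $g\ge1$ satisfies the ratio requirement and some function $h$ satisfies

$$h(y)-h(x)=g(x)\big(\langle\bar\mu(x),y-x\rangle+o(1)\big)\qquad\text{for neighbors }x,y. \tag{5.1}$$

We give two applications.

**Corollary 5.1.** *Let the scheduling field be $\mu=\nabla h$ with $h\in C^2(\mathbb R_+^m)$. Suppose that $\liminf_{|x|\to\infty}|\mu(x)|>0$ and that, for each $i$,*

$$|\nabla\mu_i(x)|=o(|\mu(x)|),\qquad \mu_i(x)=0\ \text{ whenever } x_i=0.$$

*Then Conditions 1–3 hold.*

*Proof.* Gronwall's inequality along segments gives $|\mu(y)-\mu(x)|=o(|\mu(x)|)$ for $|y-x|\le K$. This implies Condition 1. Taking $y=x-x_ie_i$ gives Condition 2. After multiplying $h$ by a constant, we have $|\mu|\ge1$ outside a bounded set. The mean value theorem then gives (5.1) with $g=\max\{1,|\mu|\}$. □

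The derivative hypothesis is the one suggested in [1, Remark 3] and stated in [5, Theorem 2] for a variant of the model. We have added the lower bound on $|\mu|$. Closely related gradient criteria are proved in [3, 4].

**Corollary 5.2.** *Let $m=2$ and let $\mu$ satisfy Condition 2. Suppose that $\bar\mu(x)=q(x_1/|x|)+o(1)$ with $q$ continuous on $[0,1]$. Then Conditions 1 and 3 also hold.*

*Proof.* The ratio $z=x_1/|x|$ changes by $o(1)$ over bounded distances, which gives Condition 1. Condition 2 gives $q(0)=(0,1)$ and $q(1)=(1,0)$. Therefore $d(z)=zq_1(z)+(1-z)q_2(z)$ is positive on $[0,1]$.

Choose $\psi$ with $\psi'=(q_1-q_2)/d$, and put $h(x)=|x|e^{\psi(z)}$. Differentiation gives

$$\nabla h(x)=\frac{e^{\psi(z)}}{d(z)}\,q(z).$$

Add a constant to $\psi$ so that $g=e^\psi/d\ge1$. Uniform continuity in $z$ gives both the ratio requirement and (5.1). □

This covers the tandem field designed in [1, Section 5], for every $\theta>0$, when its coefficients satisfy $d_1>0$ and $d_2\ge0$. For that field,

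$$\frac{\mu(x)}{|x|}=\Big(d_1\phi(z),\ \big(d_1+d_2(1-z)\big)\phi(1-z)\Big)+o(1),$$

where $\phi(z)=1-\exp\big(-z/(\theta(1-z))\big)$ and $\phi(1)=1$. The limit is continuous and nowhere zero, and $\phi(0)=0$ gives Condition 2. We do not decide whether the five-queue field simulated in [1, Section 5.1] is throughput optimal.

## 6. Conclusion

Slow variation of the weights, together with negligible weight on bounded queues, does not imply throughput optimality once there are two or more queues. In single-hop networks with bounded i.i.d. arrivals and services, these properties guarantee only the fraction $1/m$ of the stability region. A bound on the circulation of the field restores the full region in the model of Section 2, and a Lyapunov function is then the square of a shortest-path cost.

## Appendix A. Proof of Theorem 4.1

**The hypotheses hold.** The point $(2,2,2)$ is the centroid of the tetrahedron with vertices $0$, $(0,4,4)$, $(4,0,4)$ and $(4,4,0)$. The vector $\alpha$ lies strictly between this point and $(3,3,3)$. So $\alpha$ is interior to the convex hull of the service vectors, and it is stabilizable. Indeed, the constant control $e_4$ stabilizes the network by Lemma 3.1.

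We have $1\le p_i\le5$ and $p_i'(s)=O(s^{-1/2})$. Lemma 3.2 therefore gives Conditions 1 and 2.

**Irreducibility.** No control removes more than four packets from a queue. Hence a suitable arrival vector takes any $x$ to any $x+e_i$ in one step. If $x\ne0$, the chosen control serves a queue of positive weight, which is nonempty. A slot without arrivals then decreases $|x|$. So all states communicate.

**The policy on $G$.** For an integer $s\ge0$, the number $\sqrt s$ has a unique nearest integer. Let $k(s)\in\{1,2,3\}$ be congruent to that integer modulo $3$. Then

$$p_{k(s)}(s)<2<p_i(s)\quad\text{for }i\ne k(s),\qquad p_1+p_2+p_3=9.$$

At a state $x\in G$ with $|x|=s$, the weighted service $-\langle\mu(x),Bu\rangle$ equals $4(9-p_i(s))$ for $u=e_i$ with $i\le3$. It equals $27$ for $u=e_4$. The unique best control is therefore $e_{k(s)}$, whose value exceeds $28$.

Call a slot *regular* if its arrival vector is $(3,3,3)$. For $x\in G$ with $|x|=s\ge49$, every coordinate is at least $7$, so no truncation occurs in (2.1). A regular slot then moves

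$$x\ \longmapsto\ x+4e_{k(s)}-\mathbf 1,\qquad s\ \longmapsto\ s+1. \tag{A.1}$$

**The helix.** Define

$$\zeta(s)=\sum_{j=0}^{s-1}\big(4e_{k(j)}-\mathbf 1\big).$$

Its coordinates sum to $s$. Each integer $n\ge1$ is nearest to $\sqrt j$ for exactly $2n$ consecutive values of $j$. So $k$ cycles through its three values on blocks of lengths $2,4,6,\dots$, and each value occurs $s/3+O(\sqrt s)$ times below $s$. Consequently $\zeta_i(s)=s/3+O(\sqrt s)$. Fix an integer $s_0\ge49$ such that

$$\zeta_i(s)-\frac s6\ \ge\ \frac s7\ \ge\ \sqrt s\qquad\text{for all }s\ge s_0\text{ and all }i. \tag{A.2}$$

**Escape.** Start at $Q(0)=\zeta(s_0)\in G$, and write $S(t)=|Q(t)|$. Let $I(t)$ count the irregular slots among the first $t$.

The event

$$\mathcal E=\{I(t)\le t/200\ \text{ for all }t\}$$

has positive probability. Indeed, a slot is irregular with probability below $1/1000$. By the strong law of large numbers there is an integer $M$ such that $I(t)\le M+t/200$ for all $t$, with positive probability. Preceding such a sequence by $200M$ regular slots produces $\mathcal E$.

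We claim that on $\mathcal E$ we have $Q(t)\in G$ and $S(t)\ge s_0$ for all $t$. Suppose this holds at all times before $t$. The slots up to time $t$ are of two kinds.

- By (A.1), a regular slot increases $S$ by one and leaves $Q-\zeta(S)$ unchanged.
- An irregular slot changes $S$ by an amount in $[-8,7]$. The increments of $\zeta_i$ are $-1$ or $3$, so $\zeta_i(S)$ rises by at most $21$. Also $Q_i$ falls by at most $4$. Thus $Q_i-\zeta_i(S)$ falls by at most $25$.

On $\mathcal E$ it follows that

$$S(t)\ge s_0+t-9I(t)\ge s_0+\frac{191}{200}\,t,\qquad 25I(t)\le\frac t8\le\frac{S(t)}6.$$

By (A.2),

$$Q_i(t)\ \ge\ \zeta_i(S(t))-25I(t)\ \ge\ \frac{S(t)}7\ \ge\ \sqrt{S(t)}.$$

This completes the induction. With positive probability, then, $Q_i(t)\ge t/8$ for all $i$ and $t$. The irreducible chain is transient. □

## Appendix B. Proof of Theorem 4.2

**Step 1: a potential.** Take $\Gamma$ from (3.1), put $\epsilon=\Gamma/(8L)$, and take $R$ from Condition 3. Any two points of $D=\{x\in\mathbb N_0^m:|x|\ge R\}$ are joined by a path in $D$ through their componentwise maximum. Give a step from $x$ to a neighbor $y$ the cost

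$$g(x)\big(\langle\bar\mu(x),y-x\rangle+\epsilon\big).$$

By (4.1), closed paths in $D$ have nonnegative cost.

Fix $x_*\in D$. For $x\in D$, let $h(x)$ be the infimum of the costs of paths in $D$ from $x_*$ to $x$. This is finite, because each such path can be closed by one fixed return path. Set $h=0$ off $D$.

If $|x|$ is large and $|y-x|\le L$, join $x$ to $y$ by a path of $|y-x|$ steps. This path lies in $D$, so $h(y)-h(x)$ is at most its cost. Along it, $g=g(x)(1+o(1))$ and, by Condition 1, $\bar\mu=\bar\mu(x)+o(1)$. Hence, for large $|x|$,

$$h(y)\le h(x)+g(x)\Big(\langle\bar\mu(x),y-x\rangle+\frac\Gamma4\Big)\qquad\text{whenever }|y-x|\le L. \tag{B.1}$$

**Step 2: growth.** Let $Tx=[x-\mathbf 1]^+$. Then $|Tx-x|\le m\le L$, and Condition 2 gives $\langle\bar\mu(x),Tx-x\rangle=-1+o(1)$. By (B.1), there is an $R'$ such that

$$h(Tx)\le h(x)-\tfrac12g(x)\qquad\text{for }|x|\ge R'.$$

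Iterating $T$ leads into the finite set $\{|x|<R'\}$, so $h$ is bounded below. Add a constant to make $h\ge0$. The same iteration gives

$$h(x)\ge\tfrac12\sum_{k<n}g(T^kx)\qquad\text{whenever }|x|\ge R'+mn.$$

Taking $n$ as large as allowed and using $g\ge1$, we get $h(x)\ge c(1+|x|)$ for some $c>0$ and all large $|x|$. Keeping $n$ fixed, we get $\liminf h/g\ge n/2$ for every $n$. Thus $g=o(h)$.

**Step 3: drift.** Condition on $Q(t)=x$ and write $Y=Q(t+1)$. Then

$$Y-x=B(t+1)u^*(x)+A(t+1)+Z,$$

where the truncation term satisfies $0\le Z_i\le L$, and $Z_i=0$ if $x_i\ge L$. By (3.1), (3.2) and Condition 2,

$$\mathbb E\langle\bar\mu(x),Y-x\rangle\le-\Gamma+o(1).$$

Put $\xi=\langle\bar\mu(x),Y-x\rangle+\Gamma/4$. Then $|\xi|\le L+1$, and $\mathbb E\xi\le-\Gamma/2$ for large $|x|$. By (B.1), $0\le h(Y)\le h(x)+g(x)\xi$. Squaring and using Step 2 gives, outside a finite set,

$$\Delta(h^2)(x)\le-\Gamma h(x)g(x)+(L+1)^2g(x)^2\le-\frac\Gamma2h(x)g(x)\le-\frac{c\Gamma}2(1+|x|).$$

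Lemma 3.1 finishes the proof. □

## Appendix C. Proof of Theorem 4.3

### Part (a)

Let $R_i=\max_{u\in\mathcal U}(-Bu)_i$. Since $m\alpha$ is stabilizable, $R_i>m\alpha_i$ for every $i$. Hence $\sum_i\alpha_i/R_i<1$.

In state $x$, put $v=-Bu^*(x)\ge0$ and $M=\max_i\bar\mu_i(x)R_i$. Then $M\ge\min_iR_i/m>0$. All service vectors are nonnegative, so optimality gives $\langle\bar\mu(x),v\rangle\ge M$. By Condition 2,

$$\sum_{i:\,x_i\ge L}\frac{v_i}{R_i}\ \ge\ \frac1M\sum_{i:\,x_i\ge L}\bar\mu_i(x)v_i\ \ge\ 1-o(1).$$

The mean increment of queue $i$ is $\alpha_i-v_i$ if $x_i\ge L$, and at most $\alpha_i$ otherwise. So $h(x)=\sum_ix_i/R_i$ has bounded increments and satisfies

$$\Delta h(x)\le\sum_i\alpha_i/R_i-1+o(1).$$

Lemma 3.1 therefore applies to $V=h^2$. □

### Part (b)

We build a sequence of ever slower periodic profiles, each of which makes the chain transient, and then splice them together.

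**The network.** Put $b=1/2$ and choose rationals $r,a$ with $b/m<r<a<\rho b$. Let $l=m+1$ and $C=(1,\dots,1)$. All the following random choices are independent.

- *Dedicated control* $i\le m$ offers one unit of service to queue $i$ with probability $r$.
- The *shared control* offers, with probability $b$, one unit of service to a uniformly chosen queue.
- With probability $a$, one packet arrives at a uniformly chosen queue.

The mean service vectors are $0$, $re_1,\dots,re_m$ and $(b/m)\mathbf 1$. Their convex hull contains $(z/m)\mathbf 1$ in its interior for $0<z<b$. Thus $\alpha=(a/m)\mathbf 1$ and $\alpha/\rho$ are stabilizable, and the shared control alone stabilizes both.

Break ties by a fixed order of the controls. Under any field (3.3), the chain is irreducible. Any queue can receive a packet in a slot without service, and from any $x\ne0$ a packet can leave in a slot without arrivals.

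**Periodic profiles.** Put

$$\kappa(z)=\frac{a(1-z)}{z(1-a)},$$

so that $\kappa(r)>1>\kappa(b)$. Choose an integer $N\ge2$ with $\kappa(r)^{N-1}\kappa(b)>1$. Choose an irrational $\delta\in(0,1)$ with $r(1-\delta)>b/m$. For $k\in\mathbb Z$ let

$$q^k=(1-\delta)e_k+(\delta/m)\mathbf 1,$$

with the index of $e_k$ read modulo $m$.

For odd $w\ge1$, define $p^w$ on $\mathbb R$ to equal $q^k$ on $[kNw,\,(k+1)Nw-w]$ and to be linear between these intervals. It has period $P_w=mNw$ and Lipschitz constant at most $2/w$. Translation by $Nw$ shifts its coordinates cyclically.

With weights $p^w(s)$, dedicated control $i$ has weighted service $rp^w_i(s)$, and the shared control has $b/m$. At an integer $s$, the largest coordinate of $p^w(s)$ is unique. It has the form $(1-\delta)j/w+\delta/m$ with $j/w>1/2$, so it is irrational. Hence there is a unique optimal control $u(s)$. It is dedicated for at least $(N-1)w$ of every $Nw$ consecutive integers.

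**The free walk.** Define a walk on $\mathbb Z^m$ by $X(0)=0$ and

$$X(t+1)=X(t)+B(t+1)u(\sigma(t))+A(t+1),\qquad\sigma(t)=\sum_iX_i(t).$$

From level $s$, the sum $\sigma$ rises by one with probability $\lambda_s=a(1-z_s)$ and falls by one with probability $\nu_s=z_s(1-a)$. Here $z_s=r$ if $u(s)$ is dedicated, and $z_s=b$ otherwise. Over one period,

$$\prod_s\frac{\lambda_s}{\nu_s}\ \ge\ \big(\kappa(r)^{N-1}\kappa(b)\big)^{mw}>1. \tag{C.1}$$

Modulo $P_w$, the process $\sigma$ is a finite irreducible chain. Its stationary law $\pi$ is invariant under translation by $Nw$, by uniqueness. The ergodic theorem and the cyclic symmetry give

$$X(t)/t\ \to\ \sum_s\pi_s\big(Bu(s)+\alpha\big)=\beta\mathbf 1\quad\text{almost surely},$$

where

$$m\beta=\sum_s\big(\pi_s\lambda_s-\pi_{s+1}\nu_{s+1}\big).$$

The balance equations say that all terms of the last sum are equal. If they were nonpositive, multiplying the inequalities $\pi_s\lambda_s\le\pi_{s+1}\nu_{s+1}$ around the cycle would contradict (C.1). Hence $\beta>0$.

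**Eventually periodic profiles give transience.** Suppose that the profile in (3.3) equals $p^w$ on $[s_*,\infty)$. For some $M$, with positive probability, $X_i(t)\ge\beta t/2-M$ for all $i$ and $t$. Choose a multiple $n$ of $Nw$ so large that

$$n+\beta t/2-M\ \ge\ \max\big\{s_*,\,1,\,\sqrt{mn+t}\,\big\}\qquad\text{for all }t\ge0.$$

On that event, $n\mathbf 1+X(t)$ has positive coordinates and total between $s_*$ and $mn+t$. It therefore stays in $G$. Since $mn$ is a multiple of $P_w$, it coincides with $Q(t)$ started at $n\mathbf 1$. So the chain is transient.

**Splicing.** Let $w_k=2k-1$. We choose $0=s_1<s_2<\cdots$ and set $p=p^{w_k}$ on $[s_k,s_{k+1}]$.

Given $s_1,\dots,s_k$, provisionally continue the profile by $p^{w_k}$ on all of $[s_k,\infty)$. The resulting chain is transient. So its return time $\tau$ to $0$ satisfies $\mathbb E_0\min\{\tau,t_k\}\ge k$ for some finite $t_k$. Choose $s_{k+1}>\max\{s_k,t_k\}$ to be a common multiple of $P_{w_k}$ and $P_{w_{k+1}}$.

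The final profile is continuous, since both pieces equal $q^0$ at each junction. It takes values in $[\delta/m,1]^m$, and its Lipschitz constant on $[s_k,\infty)$ is at most $2/w_k$. By Lemma 3.2, its field satisfies Conditions 1 and 2.

Started at $0$, every one of these chains has $|Q(t)|\le t$. The final chain therefore agrees with the $k$-th provisional chain up to time $t_k$. Hence $\mathbb E_0\tau\ge k$ for every $k$, and the chain is not positive recurrent. □

The mean matrix $B$ in this construction is rational. To make it integral, as in the notation of [1], multiply $A(t)$ and $B(t)$ by a common denominator $d$ and use the field $\mu(x/d)$. The state $0$ remains accessible from every state, and the chain started at $0$ is simply multiplied by $d$.
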